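\documentclass[11pt,oneside]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title[Minimax rates for forced SPDEs]{Minimax rates from terminal data for forced SPDEs with multiplicative fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the diagonalizable equation $du=(\theta\mathcal{A}u+f)dt+u\,dW^H$, where $W^H$ is a scalar fractional Brownian motion, $H\in(0,1)$, and the eigenvalue gaps of $\mathcal{A}$ have order $k^{\beta-1}$, $\beta>1$. For $f=0$ it is known that the initial and terminal values of two Fourier coefficients give $\theta$ exactly. We show that no finite number of such values does so when the known, time-independent source $f$ dominates the initial condition mode by mode, up to an exponential factor. If, in addition, $f$ excites a positive proportion of the modes in every large dyadic block and $H$ is known, the minimax rate for $N$ coefficients is $N^{-\max\{(\beta+1)H,\,1/2\}}$. For the heat equation on an interval the rate changes its form at $H=1/6$.

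\vskip 0.3 true cm
\noindent{\bf AMS 2020:} Primary 60H15; Secondary 62C20, 60G22, 41A17
\vskip 0.2 true cm
\noindent{\bf Keywords:} Minimax lower bound, parameter estimation, stochastic PDE, multiplicative noise, convergence acceleration, exponential sums
\end{abstract}
\maketitle

\section{Introduction}

Stochastic partial differential equations (SPDEs) serve as models in oceanography, biology and finance, and their coefficients usually have to be recovered from one realization of the solution. How well this can be done depends on the laws of the data under different values of the parameter. When these laws are mutually singular, one may hope to find the parameter without error. When they are close in total variation for nearby parameters, an error is unavoidable, and the question is its size. For parabolic equations with additive noise, Huebner and Rozovskii \cite{HR} showed how the first situation arises as a limit of the second as the number of observed Fourier coefficients grows. Cialenco, Lototsky and Posp\'{\i}\v{s}il \cite{CLP} extended this analysis to fractional noise. Minimax lower bounds for additive noise were obtained by Altmeyer and Rei{\ss} \cite{AR} and by Altmeyer, Tiepner and Wahl \cite{ATW} for local measurements, and by Pasemann and Rei{\ss} \cite{PR} for noisy ones. For infinite-dimensional multiplicative noise see Cheng, Cialenco and Gong \cite{CCG} and Jan\'ak and Rei{\ss} \cite{JR}, and for a survey see \cite{C18}.

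A scalar multiplicative noise behaves differently, because it can be cancelled. Cialenco and Lototsky \cite{CL}, for Brownian motion, and Cialenco \cite{C10}, for fractional Brownian motion, found \emph{closed-form exact estimates}. For the equation $du=\theta u_{xx}dt+u\,dW^H$ on $(0,\pi)$ with zero boundary conditions, any two nonzero Fourier coefficients give
\begin{equation}\label{eq:exact}
\theta=\frac{1}{T(m^2-k^2)}\ln\frac{u_k(T)u_m(0)}{u_m(T)u_k(0)} .
\end{equation}
As stressed in \cite{C10}, only the initial and terminal values enter this formula, despite the memory of the noise. Both papers also ask how much is gained by combining estimates based on single coefficients, and they apply two methods of convergence acceleration, weighted averaging and Aitken's method. The general equation in both papers contains a source term $f$, but the estimates are derived for $f=0$.

The purpose of this paper is to determine how much of this survives in the equation
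\begin{equation}\label{eq:main}
du(t)=\big(\theta\mathcal{A}u(t)+f\big)dt+u(t)\,dW^H(t),\quad 0<t\le T,\qquad u(0)=u_0,
\end{equation}
when the data are the first $N$ Fourier coefficients at times $0$ and $T$. The equation is still diagonalizable and still has one scalar noise. We assume that the eigenvalue gaps of $\mathcal{A}$ have order $k^{\beta-1}$ with $\beta>1$, and that the Fourier coefficients of the known source $f$ dominate those of $u_0$ up to an exponential factor. We prove that no exact estimate exists, in closed form or otherwise, and that no estimate converges uniformly in $\theta$ faster than
\begin{equation}\label{eq:rate}
\rho_N=N^{-\max\{(\beta+1)H,\ 1/2\}} .
\end{equation}
This rate is attained if $f$ excites a positive proportion of the modes between $N/2$ and $N$. A single coefficient then gives the rate $N^{-\beta H}$. A weighted average with weights of both signs gives $N^{-(\beta+1)H}$, and for $H\ge 1/(2\beta+2)$ no method of acceleration does better. For smaller $H$, assumed known, the optimal rate is $N^{-1/2}$, and it is attained by measuring the roughness of the noise in the terminal data. We know of no earlier lower bound or optimal rate for this problem, even for $H=1/2$.

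In Section \ref{sec:prelim} we write the data through Laplace transforms of a geometric fractional Brownian motion and prove a sampling inequality for exponential sums. It builds on the classical estimates of Schwartz \cite{S} and Fattorini and Russell \cite{FR}, and on Newman's inequality \cite{N} in the $L_2$ form of Borwein, Erd\'elyi and Zhang \cite{BEZ}. Section \ref{sec:lower} contains the lower bound. There a change of $\theta$ is compensated by a random shift of the noise. This use of Malliavin calculus follows Gobet \cite{G}; our task is to construct a shift of the optimal size in $N$. In Section \ref{sec:upper} we construct the two estimates. The second one is modelled on the variation statistics of Coeurjolly \cite{Co} and Berzin and Le\'on \cite{BL}. Section \ref{sec:examples} treats the heat equation and shows that the lower bound fails for $\beta=1$.

Our lower bound concerns the sampling scheme of \eqref{eq:exact}, in which the solution is seen at two times. It does not apply when the trajectories of the Fourier coefficients are observed.

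\section{Preliminary results}\label{sec:prelim}

\subsection{The equation and its solution}
Let $\{h_k,\,k\ge1\}$ be an orthonormal basis of a real Hilbert space $\mathbf{H}$, and let $\mathcal{A}h_k=-\lambda_kh_k$. The elements $u_0,f\in\mathbf{H}$ are deterministic and known, with Fourier coefficients $u_k(0)$ and $f_k$. The process $W^H$ is a standard fractional Brownian motion (fBM) with Hurst parameter $H\in(0,1)$, and $\theta\in\Theta=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+$. We use the following conditions.
\begin{itemize}
\item[(A1)] $\lambda_1>0$, and for some $\beta>1$ the ratio $(\lambda_{k+1}-\lambda_k)/k^{\beta-1}$, $k\ge1$, lies between two positive constants.
\item[(A2)] $|u_k(0)|\le C_0e^{C_0k}|f_k|$ for some $C_0$ and all $k\ge1$.
\item[(A3)] The sets $S_N=\{k:\ N/2<k\le N,\ f_k\ne0\}$ satisfy $\liminf_{N}\#S_N/N>0$.
\end{itemize}
Conditions (A1) and (A2) are assumed in Sections \ref{sec:prelim}--\ref{sec:upper}, and (A3) only in Section \ref{sec:upper}. Positive constants $c,C$ may depend on the model, but not on $N$ or $\theta$. We write $a\asymp b$ if $ca\le b\le Ca$. By (A1),
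$$
\lambda_k\asymp k^\beta,\qquad |\lambda_j-\lambda_k|\ge c|j-k|\max(j,k)^{\beta-1},\qquad
\Lambda=\Lambda_N:=\sum_{k\le N}\lambda_k\asymp N^{\beta+1}.
$$

As in \cite{C10}, the stochastic integral is taken in the Wick sense \cite{BHOZ}, which is the It\^o sense for $H=1/2$. The solution of \eqref{eq:main} is $u(t)=\sum_ku_k(t)h_k$, where
\begin{equation}\label{eq:solution}
u_k(t)=u_k(0)e^{-\theta\lambda_kt}\mathcal{E}(0,t)+f_k\int_0^te^{-\theta\lambda_k(t-r)}\mathcal{E}(r,t)\,dr
\end{equation}
and $\mathcal{E}(r,t)=\exp\big(W^H(t)-W^H(r)-\frac12(t-r)^{2H}\big)$. Indeed, the $S$-transform $F\mapsto\E F(W^H+\eta)$ is injective, turns the equation for $u_k$ into $\dot y=(-\theta\lambda_k+\dot\eta)y+f_k$, and maps $\mathcal{E}(r,t)$ to $e^{\eta(t)-\eta(r)}$. The series converges in $\mathbf{H}$, since $|u_k(t)|\le(|u_k(0)|+T|f_k|)\max\mathcal{E}$. For $f=0$ this is the solution used in \cite{C10}. For $f\neq0$ the formula printed there has $f_k$ in the exponent and must be replaced by \eqref{eq:solution}.

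Let $\mathbf{P}_\theta^N$ be the law of $(u_1(T),\dots,u_N(T))$. An \emph{estimate} is any measurable function of this vector. Let $B$ be a two-sided fBM with Hurst parameter $H$, and put
$$
g_\theta(s)=\theta^{-1}\exp\Big(\theta^{-H}B(s)-\tfrac12\theta^{-2H}s^{2H}\Big),\qquad \zeta_\theta=\theta g_\theta(\theta T).
$$
The maximum of $g_\theta(s)+1/g_\theta(s)$ over $\theta\in\Theta$ and $0\le s\le\theta_+T$ has all moments. Set $\gamma_k=u_k(0)/f_k$, with $\gamma_k=0$ if $f_k=0$. The process $\theta^H(W^H(T)-W^H(T-s/\theta))$, $0\le s\le\theta T$, is an fBM. Hence $(u_k(T))_{k\ge1}$ has the law of $(f_kY_k^\theta)_{k\geq 1}$, where
$$
Y_k^\theta=\int_0^{\theta T}e^{-\lambda_ks}g_\theta(s)\,ds+\gamma_ke^{-\lambda_k\theta T}\zeta_\theta .
$$
From now on we identify $u_k(T)$ with $f_kY_k^\theta$. Let $V_N$ be the space of real exponential sums $p(s)=\sum_{k\le N}a_ke^{-\lambda_ks}$, and write $p^\gamma(s)=\sum_k a_k\gamma_ke^{-\lambda_ks}$. Then
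\begin{equation}\label{eq:Y}
Y^\theta(p):=\sum_{k\le N}a_kY_k^\theta=\int_0^{\theta T}p\,g_\theta\,ds+\zeta_\theta\,p^\gamma(\theta T).
\end{equation}

\subsection{Inequalities for exponential sums}
We write $\|p\|$ for the norm in $L_2(0,\infty)$. Note that $V_N$ is invariant under translations. The first lemma is classical \cite{S,FR}, and we include a short proof.

\begin{lemma}\label{lem:coef}
For $p\in V_N$ we have $|a_k|\le Ce^{Ck}\|p\|$. For every $l>0$ there is $C_l$, independent of $N$, such that $\|p\|\le C_l\|p\|_{L_2(0,l)}$.
\end{lemma}
\begin{proof}
By Cauchy's determinant formula, the distance from $e^{-\lambda_ks}$ to the span of the other $N-1$ exponentials is $(2\lambda_k)^{-1/2}\prod_{j\ne k}|\lambda_j-\lambda_k|/(\lambda_j+\lambda_k)$. The reciprocal of the $j$-th factor is at least one. It is at most $Ck/|j-k|$ for $j\le2k$, and at most $1+C(k/j)^\beta$ for $j>2k$. The two products are bounded by $(Ck)^{2k-1}/((k-1)!\,k!)\le e^{Ck}$ and by $e^{Ck}$. This proves the first claim.

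If the second claim fails, there are sums $p_n$ with $\|p_n\|=1$ and $\|p_n\|_{L_2(0,l)}\to0$. Along a subsequence all coefficients converge. By the first claim and $\beta>1$, this subsequence converges in $L_2(l/2,\infty)$ to a Dirichlet series analytic for $\Re s>0$. The limit vanishes on $(l/2,l)$, hence everywhere. Thus $\|p_n\|\to0$ along the subsequence, a contradiction.
\end{proof}

Let $\widehat F(\xi)=\int e^{-i\xi s}F(s)ds$. For a finite set $S$ of indices, let $\U_S$ be the unitary operator on $L_2(\R)$ that multiplies $\widehat F$ by
\begin{equation}\label{eq:U}
\prod_{k\in S}\frac{\lambda_k+i\xi}{\lambda_k-i\xi}=e^{i\vartheta(\xi)},\qquad \vartheta(\xi)=2\sum_{k\in S}\arctan\frac{\xi}{\lambda_k}.
\end{equation}

\begin{lemma}\label{lem:bern}
Let $\omega(s)=\min\{(\Lambda/s)^{1/2},\,s^{-\beta/(\beta-1)}\}$. For $p\in V_N$ and $0<s\le1$,
$$
\|p'\|\le\sqrt2\,\Lambda\|p\|,\qquad \|p'\|_{L_2(2s,\infty)}\le C\omega(s)\|p\|_{L_2(s,\infty)} .
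$$
\end{lemma}
\begin{proof}
For the first inequality we follow \cite{BEZ}. Let $q_1,\dots,q_N$ be obtained from the exponentials by the Gram--Schmidt process. In this basis $d/ds$ is triangular with diagonal entries $-\lambda_k$. The identity $\int_0^\infty(q_jq_k)'=-q_j(0)q_k(0)$ gives $q_k(0)^2=2\lambda_k$, and shows that the other nonzero entries have modulus $2\sqrt{\lambda_j\lambda_k}$. So the Hilbert--Schmidt norm is at most $\sqrt2\Lambda$.

Next we show that
\begin{equation}\label{eq:virial}
\int_0^\infty t\,p'(t)^2dt\le2\Lambda\|p\|^2 .
\end{equation}
Extend $p$ by zero to $t<0$, and let $\U=\U_{\{1,\dots,N\}}$. By partial fractions, $\U p$ vanishes for $t>0$ and is a combination of the functions $e^{\lambda_kt}$ for $t<0$. Put $F(t)=(p(t+\eps)-p(t-\eps))/(2\eps)$. Multiplication by $t$ corresponds to $i\,d/d\xi$, so
$$
\int t|F|^2dt-\int t|\U F|^2dt=\frac1{2\pi}\int\vartheta'(\xi)|\widehat F(\xi)|^2d\xi\le2\Lambda\|p\|^2,
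$$
because $|\widehat F|\le|\xi\widehat p\,|$ and $\xi^2\vartheta'(\xi)\le2\Lambda$. On $(-\eps,\eps)$ we have $F=p(0+)/(2\eps)+O(1)$, and this interval contributes $O(\eps)$ to the first integral since $t$ is odd. Hence that integral tends to the left side of \eqref{eq:virial} as $\eps\to0$. In the same way, $\int t|\U F|^2dt\to\int_{-\infty}^0t|(\U p)'|^2dt\le0$. This proves \eqref{eq:virial}, and so $\|p'\|_{L_2(s,\infty)}\le(2\Lambda/s)^{1/2}\|p\|$.

Now let $m=\lceil C_1s^{-1/(\beta-1)}\rceil$ and write $p=p_1+p_2$, where $p_1$ contains the terms with $k\le m$. If $C_1$ is large, Lemma \ref{lem:coef} gives $|a_k|e^{-\lambda_ks/2}\le Ce^{-k}\|p\|$ for $k>m$. So the norms of $p_2$ and $p_2'$ in $L_2(s/2,\infty)$ are at most $C\|p\|$, and the same holds for $p_1=p-p_2$. Apply \eqref{eq:virial} to $p_1(s/2+\cdot)\in V_m$:
$$
\|p_1'\|^2_{L_2(s,\infty)}\le C\Lambda_ms^{-1}\|p\|^2\le Cs^{-2\beta/(\beta-1)}\|p\|^2 .
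$$
Altogether $\|p'\|_{L_2(s,\infty)}\le C\omega(s)\|p\|$. It remains to replace $p$ by $p(s+\cdot)$.
\end{proof}

Put $L=\min\{1,\theta_-T/2\}$ and $s_j=2^{-j}L$. Let $J$ be the least integer $J\ge2$ with $s_J\le1/\Lambda$, so that $s_J\asymp1/\Lambda$. The number of intervals in the next statement and their minimal length produce the two exponents in \eqref{eq:rate}.

\begin{proposition}\label{prop:mesh}
There is a partition $\I$ of $[0,L]$ into at most $CN$ closed intervals, each of length at least $c/\Lambda$, such that the norm
$$
\|p\|_*^2=\sum_{I\in\I}|I|^{1+2H}\int_Ip^2
$$
satisfies, for all $p\in V_N$ and all choices of points $x_I\in I$,
\begin{gather}
\tfrac12\|p\|_*\le\Big(\sum_{I}|I|^{2+2H}p(x_I)^2\Big)^{1/2}\le\tfrac32\|p\|_*,\label{eq:sampling}\\
\sup_{s\ge L}\big(|p(s)|+|p^\gamma(s)|+|(p^\gamma)'(s)|\big)\le C\|p\|_* .\label{eq:far}
\end{gather}
\end{proposition}
\begin{proof}
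Let $A_j=[s_{j+1},s_j]$ for $0\le j<J$, let $A_J=[0,s_J]$, and put $\omega_j=\omega(s_j)$. Then $\omega_0\asymp1$, $\omega_J\asymp\Lambda$ and $\sqrt2\le\omega_{j+1}/\omega_j\le C$. Also
$$
s_j\omega_j=\min\{(\Lambda s_j)^{1/2},s_j^{-1/(\beta-1)}\}\ge c,\qquad\sum_{j\le J}s_j\omega_j\le CN,
$$
where the sum is bounded by two geometric series, split at $s_j=N^{1-\beta}$. For a constant $M\ge1$, divide $A_j$ into $\lceil Ms_j\omega_j\rceil$ equal intervals. Their length is $d_j\asymp1/(M\omega_j)$, uniformly in $M$.

Lemma \ref{lem:coef}, applied to $p(L/2+\cdot)$, gives $\int_{L/2}^\infty p^2\le C\int_{A_0}p^2$. Use the second inequality of Lemma \ref{lem:bern} with $s=s_{j+2}$ if $j\le J-2$, and the first one if $j\ge J-1$. In both cases
$$
\int_{A_j}(p')^2\le C\omega_j^2\sum_{i\le\min(j+1,J)}\int_{A_i}p^2 .
$$
Since $\omega_j$ grows geometrically, $\sum_{j\ge i-1}d_j^{1+2H}\le Cd_i^{1+2H}$. Therefore
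$$
\sum_I|I|^{1+2H}\int_I(p-p(x_I))^2\le\sum_jd_j^{3+2H}\int_{A_j}(p')^2\le CM^{-2}\|p\|_*^2,
$$
with $C$ independent of $M$. Fix $M$ so that $CM^{-2}\le1/4$. Then \eqref{eq:sampling} follows from the triangle inequality.

Finally, $d_0\asymp1$ gives $\|p(L/2+\cdot)\|\le C\|p\|_*$. By Lemma \ref{lem:coef}, $|a_k|\le Ce^{Ck+\lambda_kL/2}\|p\|_*$, and \eqref{eq:far} follows from (A2) and $\beta>1$.
\end{proof}

\subsection{Malliavin calculus for fractional Brownian motion}
By the spectral representation of fBM, the Cameron--Martin space $\HH$ of $B$ consists of the real functions
\begin{equation}\label{eq:CM}
\eta(s)=c_H\int_\R(e^{is\xi}-1)|\xi|^{-H-1/2}v(\xi)\,d\xi,\qquad\|\eta\|_\HH=\|v\|_{L_2(\R)} .
\end{equation}
In particular, it contains every $\eta\in C_c^\infty(0,\infty)$, and for such $\eta$ the number $\|\eta\|_\HH^2$ is a constant multiple of $\int|\xi|^{2H+1}|\widehat\eta|^2d\xi$.

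Let $D$ be the Malliavin derivative and $D_\eta F=\langle DF,\eta\rangle_\HH$, so that $D_\eta B(s)=\eta(s)$. For $F$ with values in a Hilbert space, $\|DF\|$ is the Hilbert--Schmidt norm, and $\|F\|_{1,q}$ is the norm of $(\|F\|^2+\|DF\|^2)^{1/2}$ in $L_q(\Omega)$. We use two standard facts \cite[Chapter 1]{Nu}. For real $F\in\mathbb{D}^{1,2}$ and $w\in\mathbb{D}^{1,2}(\HH)$,
\begin{equation}\label{eq:malliavin}
|\E D_wF|\le(\E F^2)^{1/2}\|w\|_{1,2},\qquad \operatorname{Var}F\le\E\|DF\|^2 .
\end{equation}
The first is integration by parts combined with the bound on the Skorokhod integral in \cite[Proposition 1.3.1]{Nu}. The second is the Gaussian Poincar\'e inequality.

\section{Lower Bound for Forced SPDEs}\label{sec:lower}

We write $\|\mathbf{P}-\mathbf{Q}\|_{TV}=\sup_A|\mathbf{P}(A)-\mathbf{Q}(A)|$. Note that $1/\rho_N\asymp\Lambda^H+\sqrt N$.

\begin{theorem}\label{th:lower}
Assume {\rm(A1)} and {\rm(A2)}, and let $H\in(0,1)$. For all $N\ge1$ and $\theta_0,\theta_1\in\Theta$,
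\begin{equation}\label{eq:TV}
\|\mathbf{P}^N_{\theta_1}-\mathbf{P}^N_{\theta_0}\|_{TV}\le C\big(\rho_N^{-1}|\theta_1-\theta_0|+|\theta_1-\theta_0|^H\big).
\end{equation}
Consequently, there is $c>0$ such that, for every $N$ and every estimate $\widehat\theta$,
\begin{enumerate}
\item $\mathbf{P}^N_\theta(\widehat\theta=\theta)=0$ for all but countably many $\theta\in\Theta$;
\item $\sup_{\theta\in\Theta}\mathbf{P}^N_\theta(|\widehat\theta-\theta|\ge c\rho_N)\ge1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1. Reduction to a shift of the noise.}
Let $\delta=\theta_1-\theta_0>0$ and $R=\Lambda^H+\sqrt N+\delta^{H-1}$. The variable $\zeta_\theta$ is not differentiable in $\theta$, so for $\theta\in[\theta_0,\theta_1]$ we replace it by the affine interpolation $\bar\zeta_\theta$ between $\zeta_{\theta_0}$ and $\zeta_{\theta_1}$. The difference $\ln\zeta_{\theta_1}-\ln\zeta_{\theta_0}$ is a linear functional of $B$ with variance at most $C\delta^{2H}$. Hence $\|\partial_\theta\bar\zeta_\theta\|_{1,q}\le C_q\delta^{H-1}$ for every $q\ge2$. Put
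$$
X^\theta(p)=\int_0^{\theta T}p\,g_\theta\,ds+\bar\zeta_\theta\,p^\gamma(\theta T),\qquad p\in V_N .
$$
We regard $X^\theta$ as a random vector in $\R^N$. It is continuously differentiable in $\theta$ and equals $Y^\theta$ at $\theta_0$ and $\theta_1$. For each $\theta$ we will construct $w\in\mathbb{D}^{1,2}(\HH)$ with
\begin{equation}\label{eq:goal}
D_wX^\theta(p)=\partial_\theta X^\theta(p)\quad\text{for all }p\in V_N,\qquad\|w\|_{1,2}\le CR .
\end{equation}
Then, for $F\in C_c^\infty(\R^N)$ with $|F|\le1$, the chain rule and \eqref{eq:malliavin} give
$$
|\partial_\theta\E F(X^\theta)|=|\E D_wF(X^\theta)|\le CR .
$$
Integration over $[\theta_0,\theta_1]$ proves \eqref{eq:TV}. Below $\theta$ is fixed and omitted from the notation, and $V_N$ carries the Euclidean norm $\|\cdot\|_*$, by which we identify it with its dual. By the Cauchy--Schwarz inequality, a functional $p\mapsto\int_0^LpF$ has norm at most $[F]$, where
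\begin{equation}\label{eq:dual}
[F]^2=\sum_I|I|^{-1-2H}\int_IF^2 .
\end{equation}

\medskip\noindent{\bf Step 2. An approximate shift.}
We have $D_\eta g=\theta^{-H}g\eta$ and
$$
\partial_\theta g=\theta^{-H}g\,(\varphi-H\theta^{-1}B),\qquad\varphi(s)=-\theta^{H-1}+H\theta^{-H-1}s^{2H}.
$$
Neither $\varphi$ nor $B$ is an admissible shift, since $\varphi(0)\ne0$ and $B$ is too rough. We approximate both.

Take $\chi\in C_c^\infty(1/2,2)$ with $\chi\ge0$ and $\sum_{j\in\mathbb{Z}}\chi(2^js)=1$ for $s>0$, and put $\varphi_N(s)=\sum_{j=0}^J\varphi(s)\chi(s/s_j)$. Then $|\varphi_N|\le|\varphi|$, and $\varphi_N=\varphi$ on $[s_J,L]$. The functions $\varphi(s_j\cdot)\chi$ are bounded in $C^2$. By scaling, the $j$-th term has $\HH$-norm at most $Cs_j^{-H}$, so $\|\varphi_N\|_\HH\le C\Lambda^H$.

Let $B_N$ be the conditional expectation of $B$ given its values at the endpoints of the intervals of $\I$. It is a sum of at most $\#\I$ orthonormal elements of $\HH$, each multiplied by the corresponding standard normal variable. Hence $\|B_N\|_{1,2}^2\le2\,\#\I\le CN$. Both $B_N(s)$ and $B(s)-B_N(s)$ are linear functionals of $B$ with variance at most $s^{2H}$. For $s\in I$, comparison with the predictor $B(\min I)$ gives $\E(B(s)-B_N(s))^2\le|I|^{2H}$.

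Set $w^0=\varphi_N-H\theta^{-1}B_N$ and $r=\varphi-H\theta^{-1}B-w^0$. Then $\|w^0\|_{1,2}\le CR$. By H\"older's inequality, $\|g(s)r(s)\|_{1,q}\le C_q$ on $[0,\theta T]$, and
\begin{equation}\label{eq:r}
\|g(s)r(s)\|_{1,q}\le C_q\big(|I|^H+\mathbf{1}_{\{s\le1/\Lambda\}}\big),\qquad s\in I .
\end{equation}

\medskip\noindent{\bf Step 3. The residual.}
The functional $\ell(p)=\partial_\theta X(p)-D_{w^0}X(p)$ equals $\ell_1(p)+\ell_2(p)$, where $\ell_1(p)=\theta^{-H}\int_0^Lpgr$ and
$$
\ell_2(p)=\theta^{-H}\int_L^{\theta T}pgr+T(pg)(\theta T)+T\bar\zeta\,(p^\gamma)'(\theta T)+(\partial_\theta\bar\zeta-D_{w^0}\bar\zeta)\,p^\gamma(\theta T).
$$
Here $D_{w^0}\bar\zeta$ is a convex combination of $\theta_i^{-H}\zeta_{\theta_i}w^0(\theta_iT)$, $i=0,1$, so its norm $\|\cdot\|_{1,q}$ is at most $C_q$. Thus \eqref{eq:far} gives $\|\ell_2\|_{1,q}\le C_q(1+\delta^{H-1})$.

Apply \eqref{eq:dual} to $gr$ and to $D_\eta(gr)$, and sum over $\eta$ in an orthonormal basis of $\HH$. This yields
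$$
\|\ell_1\|_*^2+\|D\ell_1\|^2\le C\sum_I|I|^{-1-2H}\int_I\big((gr)^2+\|D(gr)\|^2\big)ds .
$$
By Minkowski's inequality, \eqref{eq:r} and $|I|\ge c/\Lambda$,
$$
\|\ell_1\|_{1,q}^2\le C_q\big(\#\I+\Lambda^{1+2H}\Lambda^{-1}\big)\le C_q(N+\Lambda^{2H}).
$$
Hence $\|\ell\|_{1,q}\le C_qR$ for every $q\ge2$.

\medskip\noindent{\bf Step 4. Removal of the residual.}
Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\int\psi=1$. Put $\psi_I(s)=\psi((s-\min I)/|I|)$ and $e_I=|I|^H\psi_I$. The supports are disjoint, so the inequality
$$
\int|\xi|^{2\alpha}\Big|\sum_Ib_I\widehat{\psi_I}(\xi)\Big|^2d\xi\le C\sum_I|b_I|^2|I|^{1-2\alpha}
$$
holds for $\alpha=0$ and $\alpha=2$. By interpolation of weighted $L_2$ spaces it holds for $\alpha=H+1/2$. In other words,
\begin{equation}\label{eq:bessel}
\Big\|\sum_Ib_Ie_I\Big\|_\HH\le C|b|,\qquad b\in\R^\I .
\end{equation}

Define the random operator $K:V_N\to\R^\I$ by
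$$
(Kp)_I=D_{e_I}X(p)=\theta^{-H}\int_Ip\,g\,e_I .
$$
The term with $\bar\zeta$ drops out because $e_I(\theta_iT)=0$. Since $ge_I\ge0$, the last integral equals $p(x_I)\int ge_I$ for some $x_I\in I$. Also $\int e_I=|I|^{1+H}$. With $G=\max_{[0,L]}(g+1/g)$, inequality \eqref{eq:sampling} therefore gives
$$
|Kp|\ge cG^{-1}\|p\|_* .
$$
So $\|(K^*K)^{-1}\|\le CG^2$ and $\|K(K^*K)^{-1}\|\le CG$. Put
$$
y=(K^*K)^{-1}\ell,\qquad b=Ky,\qquad w^1=\sum_Ib_Ie_I .
$$
Then $D_{w^1}X(p)=b\cdot Kp=\ell(p)$, so $w=w^0+w^1$ satisfies the identity in \eqref{eq:goal}. Moreover, $\|y\|_*\le CG^2\|\ell\|_*$ and $|b|\le CG\|\ell\|_*$.

It remains to bound $Db$. The entries of $K$ are smooth in the Malliavin sense and $(K^*K)^{-1}$ has all moments. So this inverse is smooth too and can be differentiated by the usual rule \cite[Lemma 2.1.6]{Nu}. With the orthogonal projection $\Pi=K(K^*K)^{-1}K^*$, we get
$$
D_\eta b=(1-\Pi)(D_\eta K)y+K(K^*K)^{-1}\big(D_\eta\ell-(D_\eta K)^*b\big),
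$$
where $((D_\eta K)p)_I=\theta^{-2H}\int_Ipge_I\eta$. Let $\eta$ run over an orthonormal basis of $\HH$, so that $\sum_\eta\eta(s)^2=s^{2H}\le1$ on $[0,L]$. Minkowski's inequality and \eqref{eq:sampling} give
$$
\sum_\eta|(D_\eta K)y|^2\le CG^2\sum_I|I|^{2+2H}\max_Iy^2\le CG^2\|y\|_*^2 .
$$
The element $(D_\eta K)^*b$ is the functional $p\mapsto\theta^{-2H}\int_0^Lpgw^1\eta$, so by \eqref{eq:dual}
$$
\sum_\eta\|(D_\eta K)^*b\|_*^2\le CG^2[w^1]^2\le CG^2|b|^2 .
$$
Thus $|b|+\|Db\|\le CG^3(\|\ell\|_*+\|D\ell\|)$. By \eqref{eq:bessel} and H\"older's inequality, $\|w^1\|_{1,2}\le C\|\ell\|_{1,4}\le CR$. This proves \eqref{eq:goal} and \eqref{eq:TV}.

\medskip\noindent{\bf Step 5. The consequences.}
If (1) fails, there are $\eps>0$ and distinct $\theta_n\to\theta_*$ with $\mathbf{P}^N_{\theta_n}(\widehat\theta=\theta_n)>\eps$. By \eqref{eq:TV}, $\mathbf{P}^N_{\theta_*}(\widehat\theta=\theta_n)>\eps/2$ for all large $n$, which is impossible for disjoint events.

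For (2), take $\theta_1-\theta_0=2c\rho_N$, with $c$ so small that the right side of \eqref{eq:TV} is at most $1/2$. The events $\{|\widehat\theta-\theta_i|<c\rho_N\}$, $i=0,1$, are disjoint. So the sum of their probabilities under $\mathbf{P}^N_{\theta_0}$ and $\mathbf{P}^N_{\theta_1}$, respectively, is at most $3/2$, and one of them is at most $3/4$.
\end{proof}

\begin{remark}
Condition (A2) cannot simply be omitted. If $f_k=f_m=0$ and $u_k(0)u_m(0)\ne0$ for some $k\ne m$, then \eqref{eq:exact} holds with $\lambda_m-\lambda_k$ in place of $m^2-k^2$. On the other hand, (A2) is preserved when $f$ is multiplied by a nonzero number, however small.
\end{remark}

\section{Rate-Optimal Estimates}\label{sec:upper}

The parameter appears in $g_\theta$ in two ways: through the level $g_\theta(0)=1/\theta$, and through the amplitude $\theta^{-H}$ of the noise. Each leads to an estimate. In this section we assume (A1)--(A3) and take $N$ large.

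Let $U_N$ be the span of $e^{-\lambda_ks}$, $k\in S_N$. For $p\in U_N$ the variable $Y(p)=\sum_ka_ku_k(T)/f_k$ is observable. By Lemma \ref{lem:coef} and (A2),
\begin{equation}\label{eq:tail}
\int_{\theta T}^\infty|p|\,ds+|p^\gamma(\theta T)|\le Ce^{-cN^\beta}\|p\|,\qquad p\in U_N .
\end{equation}

\medskip\noindent{\bf Weighted averaging with signed weights.}
We have $\E(g_\theta(s)-1/\theta)^2\le Cs^{2H}$ on $[0,\theta T]$. So if $p\in U_N$ and $\int_0^\infty p=1$, then \eqref{eq:Y} and \eqref{eq:tail} give
\begin{equation}\label{eq:linear}
\big(\E(Y(p)-1/\theta)^2\big)^{1/2}\le C\int_0^\infty|p(s)|s^Hds+Ce^{-cN^\beta}\|p\| .
\end{equation}
The choice $p=\lambda_ke^{-\lambda_ks}$, $k\in S_N$, shows that $\lambda_ku_k(T)/f_k$ estimates $1/\theta$ with error $O(N^{-\beta H})$. To accelerate this sequence, split $S_N$ into four sets $S^1,\dots,S^4$ whose sizes differ by at most one. Put $\Lambda^{(l)}=\sum_{k\in S^l}\lambda_k$, so that $\Lambda^{(l)}\asymp\Lambda$ by (A3), and let
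$$
\Phi_l(z)=\prod_{k\in S^l}\frac{z-\lambda_k}{z+\lambda_k},\qquad
Q(z)=1-\prod_{l=1}^4\frac{z(1-\Phi_l(z))}{2\Lambda^{(l)}} .
$$
The poles of $Q$ are simple. Also $Q(0)=1$, and $Q(\infty)=0$ because $\Phi_l(z)=1-2\Lambda^{(l)}/z+O(z^{-2})$. Hence
$$
Q(z)=\sum_{k\in S_N}\frac{\alpha_k\lambda_k}{z+\lambda_k}\qquad\text{with real }\alpha_k,\quad\sum_{k\in S_N}\alpha_k=1 .
$$
Define $\widehat\theta_N$ by letting $1/\widehat\theta_N$ be the point of $[1/\theta_+,1/\theta_-]$ nearest to the weighted average $\sum_k\alpha_k\lambda_ku_k(T)/f_k$. This estimate does not involve $H$.

\begin{proposition}\label{prop:linear}
Under {\rm(A1)--(A3)}, for every $H\in(0,1)$ and all large $N$,
$$
\sup_{\theta\in\Theta}\E(\widehat\theta_N-\theta)^2\le CN^{-2(\beta+1)H}.
$$
\end{proposition}
\begin{proof}
The weighted average is $Y(p)$, where $p=\sum_k\alpha_k\lambda_ke^{-\lambda_ks}$ has Laplace transform $Q$. We bound $Q$ and its derivatives on the imaginary axis.

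Let $0<|\xi|\le3\Lambda$. On the disc $|z-i\xi|\le\xi^2/(6\Lambda)$ we have $|z+\lambda_k|\ge|\xi|/2$, so
$$
\Big|\frac{z-\lambda_k}{z+\lambda_k}\Big|^2=1-\frac{4\lambda_k\Re z}{|z+\lambda_k|^2}\le1+\frac{3\lambda_k}{\Lambda}.
$$
Thus $|\Phi_l|\le C$ and $|1-Q|\le C(\xi/\Lambda)^4$ on this disc. Cauchy's estimates give $|Q^{(j)}(i\xi)|\le C\Lambda^{-j}$ for $j=0,1,2$.

On the circle $|z|=2\Lambda$ we have $|\Phi_l|\le\prod_k(1+2\lambda_k/\Lambda)\le e^2$, so $|Q|\le C$. The maximum principle for $zQ(z)$ gives $|Q(z)|\le C\Lambda/|z|$ outside this circle. Hence $|Q^{(j)}(i\xi)|\le C\Lambda|\xi|^{-j-1}$ for $|\xi|\ge3\Lambda$.

By Plancherel's theorem, $\int_0^\infty(1+\Lambda^4s^4)p^2ds\le C\Lambda$. Therefore
$$
\int_0^\infty|p|s^Hds\le C\Lambda^{1/2}\Big(\int_0^\infty\frac{s^{2H}ds}{1+\Lambda^4s^4}\Big)^{1/2}\le C\Lambda^{-H}.
$$
The claim follows from \eqref{eq:linear}, since $|\widehat\theta_N-\theta|\le\theta_+^2|Y(p)-1/\theta|$.
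\end{proof}

\begin{remark}
The averages in \cite{CL,C10} have non-negative weights. Here such weights do not improve the rate $N^{-\beta H}$. Let $u_0=0$ and $p=\sum_{k\le N}\alpha_k\lambda_ke^{-\lambda_ks}$, with $\alpha_k\ge0$ and $\sum\alpha_k=1$. Then $0\le p\le\lambda_N$, so $\int_a^\infty p\ge1/2$ for $a=1/(2\lambda_N)$. Since $\operatorname{Cov}(g_\theta(s),g_\theta(t))\ge c\,\E B(s)B(t)\ge c\min(s,t)^{2H}$, for large $N$
$$
\E(Y(p)-1/\theta)^2\ge ca^{2H}\Big(\int_a^{\theta T}p\Big)^2+c\Big(\int_{\theta T}^\infty p\Big)^2\ge cN^{-2\beta H}.
$$
\end{remark}

\medskip\noindent{\bf A variation estimate.}
Let $H\le1/2$ be known. We first show that the data determine about $N$ local averages of $g_\theta$ almost exactly. Put $x_k=\lambda_k/\lambda_N$, which lies in $[c,1]$ for $k\in S_N$, and $n=\lfloor\frac14\sum_{k\in S_N}x_k\rfloor\asymp N$. Fix a Schwartz function $\phi\ge0$ with $\int\phi=1$ and $\widehat\phi$ supported in $[-1,1]$. For $2n\le j\le3n$ let
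$$
\phi_j(x)=\phi(x-j)\mathbf{1}_{\{|x-j|\le n\}},\qquad G_j=\int\phi_j(x)\,g_\theta(x/\lambda_N)\,dx .
$$
Since $\beta>1$, we have $4n/\lambda_N<\theta_-T$ for large $N$. Extend the elements of $U_N$ by zero to $s<0$, and let $p_j$ be the orthogonal projection in $L_2(\R)$ of $F_j(s)=\lambda_N\phi(\lambda_Ns-j)$ onto $U_N$. Define the observable variables $\Gamma_j=\ln\max\{Y(p_j),1/N\}$.

\begin{lemma}\label{lem:local}
For every $m\ge1$, $\E(\Gamma_j-\ln G_j)^2\le C_mN^{-m}$, uniformly in $j$ and $\theta$.
\end{lemma}
\begin{proof}
Call a quantity negligible if it is $O(N^{-m})$ for every $m$, uniformly in $j$ and $\theta$. Let $\U=\U_{S_N}$. A function in $L_2(\R_+)$ is orthogonal to $U_N$ if and only if its Laplace transform vanishes at $\lambda_k$, $k\in S_N$. This means that the transform is divisible in the Hardy space by $\prod_{k\in S_N}(\lambda_k-z)/(\lambda_k+z)$. Hence $L_2(\R)=L_2(\R_-)\oplus U_N\oplus\U^{-1}L_2(\R_+)$, and
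$$
\|F_j-p_j\|^2_{L_2(\R)}=\|F_j\|^2_{L_2(\R_-)}+\|\U F_j\|^2_{L_2(\R_+)} .
$$
The first term is negligible because $j\ge2n$. For the second, \eqref{eq:U} gives
$$
\U F_j(x/\lambda_N)=\frac{\lambda_N}{2\pi}\int_{-1}^1\widehat\phi(\xi)e^{i\Psi(\xi)}d\xi,\qquad
\Psi(\xi)=(x-j)\xi+2\sum_{k\in S_N}\arctan\frac{\xi}{x_k}.
$$
For $x\ge0$ and $|\xi|\le1$ we have $\Psi'(\xi)\ge x-3n+\sum_kx_k\ge x+n$, and each higher derivative of $\Psi$ is $O(n)$. Integrating by parts $m$ times bounds the integral by $C_m(x+n)^{-m}$. So the second term is negligible as well.

It follows that $p_j-\lambda_N\phi_j(\lambda_N\cdot)$ is negligible in $L_2(\R)$. By \eqref{eq:Y}, \eqref{eq:tail} and $\|p_j\|\le C\lambda_N^{1/2}$, the difference $Y(p_j)-G_j$ is negligible in $L_2(\Omega)$. Finally,
$$
|\Gamma_j-\ln G_j|\le N|Y(p_j)-G_j|+(NG_j)^{-m},
$$
and each moment of $1/G_j$ is bounded uniformly.
\end{proof}

Put $\eps=(\theta\lambda_N)^{-H}$. It ranges over an interval $[\eps_-,\eps_+]$ with $\eps_\pm\asymp\lambda_N^{-H}$. The process $\widetilde B(x)=\lambda_N^HB(x/\lambda_N)$ is an fBM, and $\theta g_\theta(x/\lambda_N)=e^{y_\eps(x)}$, where $y_\eps(x)=\eps\widetilde B(x)-\frac12\eps^2x^{2H}$. Thus $\ln G_{j+1}-\ln G_j$ equals
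$$
z_j(\eps)=\ln\int\phi_{j+1}e^{y_\eps}dx-\ln\int\phi_je^{y_\eps}dx .
$$
Define
$$
Z(\eps)=\frac1n\sum_{j=2n}^{3n-1}|z_j(\eps)|,\qquad\mu(\eps)=\E Z(\eps),\qquad
\widetilde Z=\frac1n\sum_{j=2n}^{3n-1}|\Gamma_{j+1}-\Gamma_j| .
$$
The function $\mu$ is deterministic, continuous and known. Let $\widetilde\eps$ be the least minimizer of $|\mu(\cdot)-\widetilde Z|$ on $[\eps_-,\eps_+]$, and put $\widetilde\theta_N=\widetilde\eps^{\,-1/H}/\lambda_N$.

\begin{proposition}\label{prop:variation}
Under {\rm(A1)--(A3)}, for $H\le1/2$ and all large $N$,
$$
\sup_{\theta\in\Theta}\E(\widetilde\theta_N-\theta)^2\le C/N .
$$
\end{proposition}
\begin{proof}
Let $\pi_j^\eps$ be the probability measure with density proportional to $\phi_je^{y_\eps}$. Let $\sigma$ be the maximum of $|y_\eps(x)|$ over $0\le x\le4n$ and $0\le\eps\le\eps_+$. Then $e^{-2\sigma}\le d\pi_j^\eps/d\pi_j^0\le e^{2\sigma}$. Since $\eps_+n^H\to0$, self-similarity shows that $e^{2\sigma}\to1$ in every $L_q(\Omega)$.

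First we bound the slope of $\mu$ from below. We have $z_j(0)=0$ and
$$
z_j'(\eps)=\int\big(\widetilde B(x)-\eps x^{2H}\big)\,d(\pi_{j+1}^\eps-\pi_j^\eps).
$$
The variable $z_j'(0)$ is centered Gaussian. Its variance does not depend on $j$, and it tends to $c_H^2\int|e^{i\xi}-1|^2|\widehat\phi(\xi)|^2|\xi|^{-2H-1}d\xi>0$. Let $R_j=\max_{0\le\eps\le\eps_+}|z_j'(\eps)-z_j'(0)|$. Subtracting from the integrand its value at $x=j$, we find
$$
R_j\le\int\Big((e^{2\sigma}-1)|\widetilde B(x)-\widetilde B(j)|+\eps_+e^{2\sigma}|x-j|^{2H}\Big)d(\pi_{j+1}^0+\pi_j^0),
$$
so $\max_j\E R_j\to0$. If $|z_j'(0)|>R_j$, then $z_j$ and $z_j'$ keep the sign of $z_j'(0)$ on $(0,\eps_+]$, and $|z_j|'\ge|z_j'(0)|-R_j$. Otherwise $|z_j|'\ge-2R_j$ almost everywhere. In both cases $|z_j|'\ge|z_j'(0)|-3R_j$. Hence, for large $N$,
\begin{equation}\label{eq:slope}
\mu(\eps')-\mu(\eps)\ge c(\eps'-\eps),\qquad 0\le\eps\le\eps'\le\eps_+ .
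\end{equation}

Next we bound the variance of $Z(\eps)$, with $D$ now taken with respect to $\widetilde B$. We have $D_\eta z_j=\eps\int\eta\,d(\pi^\eps_{j+1}-\pi^\eps_j)$. Jensen's inequality and the bound $\sum_j\phi(x+r-j-1)\phi(x-j)\le C(1+|r|)^{-4}$ give
$$
\sum_j(D_\eta z_j)^2\le C\eps^2e^{4\sigma}\iint\frac{(\eta(x+r)-\eta(x))^2}{(1+|r|)^4}\,dx\,dr .
$$
Since $H\le1/2$, we have $|e^{ir\xi}-1|^2\le4|r\xi|^{2H+1}$. By \eqref{eq:CM} and Plancherel's theorem, $\int(\eta(x+r)-\eta(x))^2dx\le C|r|^{2H+1}\|\eta\|_\HH^2$. So the double integral is at most $C\|\eta\|_\HH^2$, and $\|DZ(\eps)\|\le C\eps e^{2\sigma}n^{-1/2}$. By \eqref{eq:malliavin}, $\operatorname{Var}Z(\eps)\le C\eps^2/N$.

Together with Lemma \ref{lem:local}, this gives $\E(\widetilde Z-\mu(\eps))^2\le C\eps^2/N$ at the true value of $\eps$. By \eqref{eq:slope} and the definition of $\widetilde\eps$,
$$
c|\widetilde\eps-\eps|\le|\mu(\widetilde\eps)-\mu(\eps)|\le2|\widetilde Z-\mu(\eps)| .
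$$
Since $|\widetilde\theta_N-\theta|\le C|\widetilde\eps-\eps|/\eps$, the proof is complete.
\end{proof}

Theorem \ref{th:lower} and Propositions \ref{prop:linear} and \ref{prop:variation} together give the minimax rate.

\begin{theorem}\label{th:minimax}
Assume {\rm(A1)--(A3)}, and let $H\in(0,1)$ be known. Then, as $N\to\infty$,
$$
\inf_{\widehat\theta}\ \sup_{\theta\in\Theta}\ \big(\E(\widehat\theta-\theta)^2\big)^{1/2}\asymp
\begin{cases}
N^{-(\beta+1)H},& H\ge\frac1{2\beta+2},\\[3pt]
N^{-1/2},& H\le\frac1{2\beta+2},
\end{cases}
$$
where the infimum is over all estimates based on $u_k(0),u_k(T)$, $k\le N$. The first rate is attained by $\widehat\theta_N$, which does not use $H$, and the second by $\widetilde\theta_N$.
\end{theorem}

\section{Examples}\label{sec:examples}

The first example compares our results with the exact formula \eqref{eq:exact}. The second tests the growth condition on the eigenvalues.

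\medskip\noindent{\bf Example 1.} {\it Stochastic heat equation with a constant source.}
Consider
$$
du(t,x)=(\theta u_{xx}(t,x)+\kappa)\,dt+u(t,x)\,dW^H(t),\qquad x\in(0,\pi),
$$
with zero boundary conditions and $u(0,x)=x(\pi-x)$. Here $\lambda_k=k^2$ and $h_k(x)=\sqrt{2/\pi}\sin kx$. For odd $k$ we have $f_k=2\kappa\sqrt{2/\pi}/k$ and $u_k(0)=4\sqrt{2/\pi}/k^3$. For even $k$ both vanish.

If $\kappa=0$, formula \eqref{eq:exact} with $k=1$ and $m=3$ gives $\theta$ without error. For every $\kappa\ne0$, conditions (A1)--(A3) hold with $\beta=2$. Then no finite set of initial and terminal Fourier coefficients gives $\theta$ exactly. The minimax rate is $N^{-3H}$ for $H\ge1/6$ and $N^{-1/2}$ for $H\le1/6$. For the It\^o equation, one coefficient gives the rate $N^{-1}$, while the optimal rate is $N^{-3/2}$.

\medskip\noindent{\bf Example 2.} {\it Powers of the Laplace operator.}
Let $\mathcal{A}=-(-\Delta)^{\beta/2}$, where $\Delta$ is the Dirichlet Laplacian on $(0,\pi)$, so that $\lambda_k=k^\beta$. Suppose that $f_k\ne0$ for all $k$ and $u_0=f_1h_1+f_2h_2$. Then (A2) and (A3) hold, and Theorem \ref{th:minimax} applies for every $\beta>1$.

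Now let $\beta=1$ and $m=\lfloor N/2\rfloor-1$. For $l=1,2$ the function $p_l(s)=e^{-ls}(1-e^{-2s})^m$ belongs to $V_N$, and $p_l^\gamma(s)=e^{-ls}$. By \eqref{eq:Y},
$$
\big|Y(p_l)-\zeta_\theta e^{-l\theta T}\big|\le q^m\max_{[0,\theta T]}g_\theta,\qquad q=1-e^{-2\theta_+T}<1 .
$$
Both $Y(p_1)$ and $Y(p_2)$ are positive, and therefore
$$
\frac1T\ln\frac{Y(p_1)}{Y(p_2)}=\theta+O_{\mathbb{P}}(q^{N/2}),
$$
uniformly in $\theta\in\Theta$. Thus at $\beta=1$ a filtered version of \eqref{eq:exact} converges exponentially fast, and the assumption $\beta>1$ in Theorem \ref{th:lower} cannot be relaxed to $\beta\ge1$.

\end{document}
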